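# Rapid state preparation with inefficient detection is asymptotically classical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can speed up the preparation of a pure state by continuous measurement, and the optimal ideal protocol for a qubit holds it in a superposition of pointer states. We show that such coherence adds nothing to the asymptotic rate once detection is inefficient. Consider a system of any finite dimension, initially in a full-rank state, whose commuting observables are diffusively monitored with efficiencies below one. The optimal decay exponent of the mean infidelity, over all unitary feedback, equals the value of a classical game. It is attained by instantaneous permutations of the pointer states, with any fixed loop delay. For spin 1 the optimal speed-up is exactly 25/9, against 4 for a perfect detector. We also find the exponent when the controller has an unlimited noiseless quantum memory, with system and memory initially maximally mixed. In that case a single conditional unitary suffices.

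## 1. Motivation

A qubit undergoing a continuous quantum non-demolition (QND) measurement is purified twice as fast if feedback keeps it unbiased with respect to the pointer basis [1]. Under ideal conditions no protocol does better [2]. Combes and Wiseman [3] asked how much of this advantage survives imperfections. For Markovian feedback they found a strong sensitivity to loop delay, and a Bloch vector length limited to $\sqrt\eta$ at detection efficiency $\eta$. To learn whether the quantum advantage itself is lost, one must optimize over all protocols. We do so here in every finite dimension.

Let $X_1,\dots,X_m$ be commuting observables on $\mathbb C^d$. In the Heisenberg picture with respect to the control unitary $U(t)$, the conditional state obeys [4]

$$
d\rho=\sum_a\Big(2\gamma_a\,\mathcal D[\check X_a]\rho\,dt+\sqrt{2\gamma_a\eta_a}\,\mathcal H[\check X_a]\rho\,dW_a\Big),\qquad \check X_a=U^\dagger X_aU. \tag{1}
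$$

Here $\mathcal D[X]\rho=X\rho X-\frac12\{X^2,\rho\}$ and $\mathcal H[X]\rho=\{X,\rho\}-2\,\mathrm{Tr}[X\rho]\rho$. The initial state has full rank.

A *protocol* is any progressively measurable choice of $U(t)$ as a function of the record. It may depend on the final time $T$, and its strength is unrestricted. Both Bayesian and Markovian feedback are included. A protocol has *delay* $\tau$ if $U(t)$ uses only the record up to time $t-\tau$. A *permutation protocol* starts with $\rho(0)$ diagonal in the pointer basis and thereafter only permutes that basis.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\rho(T)$. Our figure of merit is

$$
\varepsilon=\mathbb E\big[(1-\lambda_1-\dots-\lambda_r)^\theta\big],\qquad 1\le r<d,\quad 0<\theta\le1. \tag{2}
$$

The main case is $r=\theta=1$, which is the mean infidelity with a pure target after the best final rotation. Larger $r$ describes preparation in a subspace. The case $r=1$ gives the moments of the impurity $1-\mathrm{Tr}\rho^2$ to within a factor of two.

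Most earlier work on inefficiency concerns the qubit. Li *et al.* [5] proved that feedback cannot improve its mean purity when $\eta\le1/2$. Jiang *et al.* [6] found numerically that feedback improves its fidelity at finite times even at low efficiency. Recently Liu *et al.* [7, 8] proved that the qubit has no asymptotic speed-up for any $\eta<1$. In higher dimensions they obtained upper bounds and left the optimum for full-rank states open.

Two things change when $d>2$. Feedback can help simply by permuting the pointer states [9]. Moreover, any group of levels with comparable populations, however small, can be held in superposition at a bounded cost in decoherence. The question is whether the second freedom adds anything to the first.

To state the answer, let $x_1,\dots,x_d\in\mathbb R^m$ be the joint eigenvalues of the operators $\sqrt{2\gamma_a\eta_a}\,X_a$, with multiplicity. Let $\mathcal X$ be their convex hull. We choose the unit of time so that all $|x_i|\le1$.

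Consider a game of $n$ rounds. In round $j$ the controller chooses a permutation $\pi_j$, and nature replies with a point $y_j\in\mathcal X$. The final scores and the controller's payoff are

$$
z_i=\frac2n\sum_{j=1}^n|y_j-x_{\pi_j(i)}|^2,\qquad u(z)=(1-\theta)z_{(1)}+\theta z_{(r+1)}, \tag{3}
$$

where $z_{(1)}\le\dots\le z_{(d)}$ are the ordered scores. The value of the game is

$$
v_n=\max_{\pi_1}\min_{y_1}\cdots\max_{\pi_n}\min_{y_n}u(z).
$$

**Theorem 1.** *Suppose that $0<\eta_a<1$ for every $a$, and put $L=1-\ln(1-\max_a\eta_a)$. Then $v=\lim v_n$ exists, and $0\le v-v_n\le C/\sqrt n$. For every $T\ge2$:*

*(a) every protocol satisfies*
$$\varepsilon\ge\exp\big(-vT-C\sqrt{LT}\big);$$

*(b) for every $\tau\ge0$, some permutation protocol with delay $\tau$ satisfies*
$$\varepsilon\le\exp\big(-vT+CT^{2/3}(\tau+\ln T)\big).$$

*The constant $C$ depends only on $d$, $m$ and $\rho(0)$.*

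This settles the full-rank problem of Ref. [7] for the mean impurity and all lower moments. Games of this kind describe classical feedback coding [10] and active hypothesis testing [11, 12], and part (b) follows that work. The new result is part (a), which says that the classical game also limits every quantum protocol.

The plan is as follows. In Sec. 2 we construct the permutation protocol, and in Sec. 3 we prove that it cannot be beaten. We evaluate $v$ in two cases in Sec. 4. In Sec. 5 we add a quantum memory and further dephasing. We compare the results in Sec. 6. The value of $C$ may change from line to line.

## 2. State preparation with conditional permutations

Under a permutation protocol the system is a classical label $i$, drawn with probability $\rho_{ii}(0)$. While the permutation $\pi$ is applied, the normalized record is $dR=2x_{\pi(i)}dt+dW$.

Divide the time into $n$ rounds of length $h+\tau$, where $h=T/n-\tau>0$. In round $j$ apply $\pi_j$. Let $y_j$ be the increment of $R$ over the first $h$ units of that round, divided by $2h$. Choose the permutations by an optimal strategy for the game, taking nature's moves to be the projections of the $y_j$ onto $\mathcal X$. This protocol has delay $\tau$. Projection decreases the distance to every $x_i$, so the scores (3) of the unprojected data also satisfy $u(z)\ge v_n$.

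The joint density of the label and the data is $\rho_{ii}(0)\,\mathcal N e^{-nhz_i}$, where $\mathcal N$ is the Gaussian normalization. The function in Eq. (2) is concave in $\rho$, so ignoring the rest of the record can only increase $\varepsilon$. Hence

$$
\varepsilon\le\mathcal N\int e^{-nh\,u(z)}\,dy_1\cdots dy_n .
$$

For $0<\delta<1$ we have $u(z)\ge(1-\delta)v_n+\delta z_{(1)}$. Integrating over $y_n,\dots,y_1$ in that order gives $\mathcal N\int e^{-\delta nhz_i}dy=\delta^{-nm/2}$ for each $i$. Therefore

$$
\varepsilon\le d\,\delta^{-nm/2}e^{-(1-\delta)nhv_n}.
$$

Taking $\delta=1/T$ and using $v_n\le8$, we obtain

$$
-\ln\varepsilon\ge v_nT-Cn(\tau+\ln T). \tag{4}
$$

If $T/n\le\tau$, this inequality is trivial. The estimate ignores the last $\tau$ units of the record, so the final rotation may also be subject to the delay.

## 3. State preparation with arbitrary feedback

We now fix an arbitrary protocol and use linear trajectory theory [4]. Put

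$$
B_a=\sqrt{2\gamma_a\eta_a}\,\check X_a,\qquad \kappa_a=(1-\eta_a)/\eta_a,\qquad \kappa=\min_a\kappa_a,
$$

so that $L=1+\ln(1+1/\kappa)$. Under the ostensible measure $P_0$, the record $R$ is a Wiener process and

$$
d\bar\rho=\sum_a\Big((1+\kappa_a)\mathcal D[B_a]\bar\rho\,dt+\{B_a,\bar\rho\}\,dR_a\Big). \tag{5}
$$

The actual measure has density $\mathrm{Tr}\bar\rho(T)$, and $\rho=\bar\rho/\mathrm{Tr}\bar\rho$.

Dropping the completely positive terms $\kappa_aB_a\bar\rho B_a$ shows that $\bar\rho(t)\ge M\rho(0)M^\dagger$, where $M$ solves a linear stochastic equation with bounded coefficients and $M(0)=\mathbb 1$. Thus $\bar\rho$ stays positive definite, and $\bar\rho^{\pm1}$ have moments of all orders on bounded time intervals.

We will select the records on which purification is slow. For a progressively measurable process $y(t)\in\mathcal X$, define

$$
Z_t=\exp\Big(2\int_0^ty\cdot dR-2\int_0^t|y|^2dt'\Big),\qquad dQ=Z_T\,dP_0,\qquad \sigma=\bar\rho/Z .
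$$

By Girsanov's theorem, $\widetilde W=R-2\int y\,dt$ is a Wiener process under $Q$. If $w_1\ge\dots\ge w_d$ are the eigenvalues of $\sigma$, then

$$
\varepsilon\ge\mathbb E_Q\big[w_1(T)^{1-\theta}w_{r+1}(T)^\theta\big]. \tag{6}
$$

### 3.1 A random permutation associated with the state

Eigenvalues are singular coordinates where they cross. We use instead their elementary symmetric polynomials $e_k$, with $e_0=1$, and set

$$
\xi_k=-\ln(e_k/e_{k-1}).
$$

Newton's inequalities give $\xi_1\le\dots\le\xi_d$. Since $w_1\cdots w_k\le e_k\le2^dw_1\cdots w_k$, we also have

$$
|\xi_k+\ln w_k|\le d\ln2. \tag{7}
$$

In any orthonormal basis, $e_k$ is the sum of the principal minors $\det\sigma_I$ with $|I|=k$.

**Lemma 1.** *For $\sigma>0$ and any orthonormal basis, there is a random permutation $\pi$ such that, for every $k$ and every $k$-element set $I$,*

$$
\Pr\big(\{\pi(1),\dots,\pi(k)\}=I\big)=\det\sigma_I/e_k .
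$$

*Proof.* We use two results of Borcea, Brändén and Liggett [13]. A determinantal measure whose kernel is a positive contraction is strongly Rayleigh (their Proposition 3.5). For a strongly Rayleigh measure, the law conditioned on size $k$ stochastically dominates the law conditioned on size $k-1$, provided both sizes have positive probability (their Theorem 4.19).

The measure proportional to $\det\sigma_I$ is determinantal, with kernel $\sigma(\mathbb 1+\sigma)^{-1}$. By Strassen's theorem [14], its consecutive conditioned laws can therefore be coupled so that the smaller set lies inside the larger. Joining these couplings gives a random chain $I_1\subset\dots\subset I_d$, which defines $\pi$. ∎

Apply Lemma 1 in the instantaneous joint eigenbasis of the $B_a$, and write $\langle\cdot\rangle$ for the average over $\pi$. Define

$$
A_k=\sum_{j\le k}x_{\pi(j)},\qquad V_k=\big\langle|A_k-\langle A_k\rangle|^2\big\rangle ,
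$$

so that $V_0=V_d=0$. The quantities $\langle x_{\pi(k)}\rangle$ and $V_k$ depend only on the marginal laws in Lemma 1. They are continuous functions of $\sigma$ and the $B_a$, whichever coupling is used.

With matrix elements taken in an eigenbasis of $\sigma$, define also

$$
G=\sum_a\kappa_a\sum_{i<j}|(B_a)_{ij}|^2\,\frac{(w_i-w_j)^2}{w_iw_j}. \tag{8}
$$

**Lemma 2.** *There are processes $0=G_0=G_1\le G_2\le\dots\le G_d=G$ such that*

$$
d\xi_k=b_k\,dt-2\big(\langle x_{\pi(k)}\rangle-y\big)\cdot d\widetilde W,
$$

*where*

$$
b_k=2\big\langle|x_{\pi(k)}-y|^2\big\rangle-2(V_k-V_{k-1})-(G_k-G_{k-1}). \tag{9}
$$

*Proof.* An Itô differential depends only on the present state and coefficients. We may therefore freeze the $B_a$ and treat the $\kappa_a$ terms of Eq. (5) separately.

Without those terms, the evolution conjugates $\bar\rho$ by $\exp\sum_a(B_aR_a-B_a^2t)$. In the pointer basis this multiplies $\det\bar\rho_I$ by $\exp\sum_{i\in I}(2x_i\cdot R-2|x_i|^2t)$. Summing over $I$ gives

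$$
d\ln e_k(\bar\rho)=2\langle A_k\rangle\cdot dR+\Big(2V_k-2\sum_{j\le k}\langle|x_{\pi(j)}|^2\rangle+G_k\Big)dt, \tag{10}
$$

where $G_k$ is the contribution of the $\kappa_a$ terms.

In an eigenbasis of $\sigma$ we have $(\mathcal D[B]\sigma)_{ii}=\sum_j|B_{ij}|^2(w_j-w_i)$. We also have $(\partial_i-\partial_j)e_k=(w_j-w_i)e^{(ij)}_{k-2}$, where the superscript means that $w_i$ and $w_j$ are omitted. Thus $G_k$ is the sum (8) with each term multiplied by

$$
w_iw_j\,e^{(ij)}_{k-2}/e_k .
$$

Apply Lemma 1 in this eigenbasis. The last expression is then the probability that both $i$ and $j$ occur in the first $k$ places. It increases with $k$, from $0$ at $k=1$ to $1$ at $k=d$.

Finally, use $\ln e_k(\sigma)=\ln e_k(\bar\rho)-k\ln Z$, substitute $dR=d\widetilde W+2y\,dt$, and take differences in $k$. ∎

The case $k=d$ of Eq. (10) is the determinant law of Ref. [7]. The first term in Eq. (9) is an average of classical score increments. The last term can only slow purification. It remains to control the variances $V_k$.

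### 3.2 The cost of coherence

Write $g_k=\xi_{k+1}-\xi_k\ge0$. Inefficiency prevents a large gap $g_k$ from coexisting for long with a large variance $V_k$.

**Lemma 3.** *For every choice of $y(t)$,*

$$
\mathbb E_Q\int_0^TG\,dt\le CT,\qquad \mathbb E_Q\int_0^T\sum_{k<d}g_k\sqrt{V_k}\,dt\le CLT. \tag{11}
$$

*Proof.* By Eq. (9), the drift of $\sum_k\xi_k$ is at most $8d-G$. The drift of $\xi_1$ is $2|\langle x_{\pi(1)}\rangle-y|^2\ge0$. All noise coefficients are bounded, and $\sum_k\xi_k\ge d\,\xi_1$. Integrating gives the first estimate.

Let $\widehat B_a$ be the one-body operator induced by $B_a$ on $\bigwedge^k\mathbb C^d$. It is diagonal on wedge products of pointer states, and the diagonal entries of $\bigwedge^k\sigma$ are the principal minors. Hence $V_k$ is the sum of the variances of the $\widehat B_a$ in the state $(\bigwedge^k\sigma)/e_k$.

This state is a mixture of wedge products of eigenvectors of $\sigma$. Those other than the product of the first $k$ eigenvectors have total weight at most $2^dw_{k+1}/w_k$. Bound each variance by the second moment about the mean in that leading product. This gives

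$$
V_k\le C\frac{w_{k+1}}{w_k}+\sum_a\sum_{i\le k<j}|(B_a)_{ij}|^2 .
$$

For $i\le k<j$,

$$
\frac{w_k}{w_{k+1}}\le\frac{w_i}{w_j}\le2+\frac{(w_i-w_j)^2}{w_iw_j}.
$$

Using Eqs. (7) and (8), we obtain $V_k\le Ce^{-g_k}(1+G/\kappa)$. Also $V_k\le C$. Considering separately $g_k$ below and above $\ln(1+G/\kappa)$ gives

$$
g_k\sqrt{V_k}\le C\big[1+\ln(1+G/\kappa)\big].
$$

The second estimate now follows from the first by Jensen's inequality. ∎

For a probability vector $p$, the best weighted score that the controller can guarantee in one round of the game is

$$
H(p)=\max_\pi\min_{y\in\mathcal X}\;2\sum_kp_k|x_{\pi(k)}-y|^2 . \tag{12}
$$

The minimum is attained at the weighted mean of the signals. The function $H$ is $8$-Lipschitz in the $\ell^1$ norm.

**Lemma 4.** *If $y=\sum_kp_k\langle x_{\pi(k)}\rangle$, then*

$$
\sum_kp_kb_k\le H(p)+C\sum_{k<d}(p_{k+1}-p_k)_+\sqrt{V_k}. \tag{13}
$$

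*Proof.* Put $\alpha_k=p_k-p_{k+1}$, with $p_{d+1}=0$. The random vector

$$
\mu=\sum_kp_kx_{\pi(k)}=\sum_k\alpha_kA_k
$$

has mean $y$. For each $\pi$,

$$
2\sum_kp_k|x_{\pi(k)}-y|^2\le H(p)+2|\mu-y|^2 .
$$

Drop the $G$ terms in Eq. (9) and sum the $V$ terms by parts. We find

$$
\sum_kp_kb_k\le H(p)+2\langle|\mu-y|^2\rangle-2\sum_k\alpha_kV_k .
$$

Split $\alpha_k=\alpha_k^+-\alpha_k^-$ into positive and negative parts. Minkowski's inequality gives

$$
\langle|\mu-y|^2\rangle^{1/2}\le\sum_k\alpha_k^+\sqrt{V_k}+\sum_k\alpha_k^-\sqrt{V_k}.
$$

Since $\sum_k\alpha_k^+\le\sum_kp_k=1$, the square of the first sum is at most $\sum_k\alpha_k^+V_k$. This cancels the corresponding part of $-\sum_k\alpha_kV_k$. The $V_k$ are bounded, so the remaining terms total at most $C\sum_k\alpha_k^-\sqrt{V_k}$. ∎

### 3.3 Tracking the classical game

We now choose $y(t)$ so that the $\xi_k$ cannot much exceed the scores of a game in which nature plays optimally. This is a version of Krasovskii and Subbotin's control with a guide [15].

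Fix an integer $n\le T$, put $h=T/n\ge1$, and let $s>0$. We construct scores $\zeta(t)$, starting from $\zeta(0)=0$, over $n$ rounds of length $h$. At the start $t_j$ of round $j$, choose an ordering $\omega$ with $\zeta_{\omega(1)}\le\dots\le\zeta_{\omega(d)}$. During that round define

$$
\Phi=\frac1s\ln\sum_ke^{s(\xi_k-\zeta_{\omega(k)})},\qquad p_k=e^{s(\xi_k-\zeta_{\omega(k)}-\Phi)} . \tag{14}
$$

Let $\pi^*$ attain the maximum in $H(p(t_j))$. In the game, let the controller play $\pi_j=\pi^*\circ\omega^{-1}$, and let $y_j$ be nature's optimal reply. Throughout the round set

$$
\dot\zeta_{\omega(k)}=2|x_{\pi^*(k)}-y_j|^2,\qquad y(t)=\sum_kp_k(t)\langle x_{\pi(k)}\rangle .
$$

This construction is not circular. Rescaling $\sigma$ shifts all the $\xi_k$ equally, so $p$, $\zeta$ and $y$ are determined by $\rho$ and $U$, without reference to $Z$. Because nature plays optimally, on every record

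$$
u(\zeta(T))\le Tv_n. \tag{15}
$$

The $\xi_k$ are ordered. By the rearrangement inequality, reordering the scores at the end of a round therefore cannot increase $\Phi$. Within a round, Itô's formula bounds the drift of $\Phi$ by

$$
\sum_kp_kb_k-\sum_kp_k\dot\zeta_{\omega(k)}+Cs .
$$

We estimate the two sums in turn.

During a round, $\zeta_{\omega(k+1)}-\zeta_{\omega(k)}\ge-8h$. Hence $p_{k+1}/p_k\le e^{s(g_k+8h)}$, and so $(p_{k+1}-p_k)_+\le s(g_k+8h)$. Lemma 4 gives

$$
\sum_kp_kb_k\le H(p(t))+Cs\Big(h+\sum_{k<d}g_k\sqrt{V_k}\Big). \tag{16}
$$

The choice of $\pi^*$ gives $\sum_kp_k(t_j)\dot\zeta_{\omega(k)}\ge H(p(t_j))$. It follows that

$$
\sum_kp_k(t)\dot\zeta_{\omega(k)}\ge H(p(t))-16\,\|p(t)-p(t_j)\|_1 . \tag{17}
$$

From Eq. (14),

$$
\|p(t)-p(t_j)\|_1\le2s\Big(\max_k|\xi_k(t)-\xi_k(t_j)|+8h\Big).
$$

We have $|b_k|\le C+G$, the noise coefficients are bounded, and $h\ge1$. Therefore

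$$
\mathbb E_Q\|p(t)-p(t_j)\|_1\le Cs\Big(h+\mathbb E_Q\int_{t_j}^{t_j+h}G\,dt'\Big). \tag{18}
$$

Integrate Eqs. (16)–(18) over all rounds and apply Lemma 3. Since $\Phi(0)\le C(1+1/s)$, the result is

$$
\mathbb E_Q\Phi(T)\le C\big[1+1/s+sT(L+h)\big].
$$

With $s=[T(L+h)]^{-1/2}$, the right side is at most $C\sqrt{T(L+h)}$.

After a final reordering, $\xi_k(T)\le\zeta_{(k)}(T)+\Phi(T)$ for every $k$. Equations (6), (7) and (15) then give $\varepsilon\ge2^{-d}e^{-Tv_n}\,\mathbb E_Qe^{-\Phi(T)}$. By Jensen's inequality, every protocol satisfies

$$
-\ln\varepsilon\le v_nT+C\sqrt{LT}+CT/\sqrt n\qquad(1\le n\le T). \tag{19}
$$

*Proof of Theorem 1.* Apply Eq. (19) to the $n'$-round protocol of Sec. 2. Comparing with Eq. (4) as $T\to\infty$ gives $v_{n'}\le v_n+C/\sqrt n$ for all $n$ and $n'$. Thus $v=\sup_nv_n$ is the limit, with the stated rate of convergence. Part (a) is Eq. (19) with $n=\lfloor T\rfloor$. Part (b) is Eq. (4) with $n=\lceil T^{2/3}\rceil$. ∎

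## 4. Exact speed-ups

Liu *et al.* [7] single out two cases: the equally spaced qutrit, and observables with two eigenvalues of equal multiplicity. We can now solve both.

**Corollary.** *Let $r=\theta=1$, and let one observable $X$ be monitored at rate $\gamma$ and efficiency $0<\eta<1$.*

*(a) If $X=J_z$ for spin 1, then $v=\frac{25}{9}\eta\gamma$.*

*(b) If $d\ge4$ and $X$ has eigenvalues $\pm\frac12$ with equal multiplicities, then $v=\frac89\eta\gamma$.*

Case (b) describes the preparation of a whole register by monitoring one of its qubits. Its classical value is the Gaussian counterpart of the zero-rate feedback exponent of Berlekamp and Zigangirov [10, 16].

The proof uses Blackwell's approachability argument [17]. Fix a target value $v_*$. Let $q$ be the vector of accumulated scores after $j$ rounds, without the factor $1/n$, minus $jv_*\mathbf 1$. Let $S$ be a closed cone, and let $q'$ be a point of $S$ nearest to $q$. Suppose that a player can always make the next increment have nonnegative inner product with $q'-q$. Then the squared distance to $S$ grows by at most $C$ per round, and the final distance is $O(\sqrt n)$.

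For the controller, fix $0\le a\le1$ and take

$$
S=\{q:\;aq_{(1)}+(1-a)q_{(2)}\ge0\}.
$$

This set is closed under increasing any coordinate. For $q\notin S$, the vector $q'-q$ is therefore proportional to a probability vector $p$. Moreover, $p\cdot\delta\ge0$ whenever $q'+t\delta\in S$ for all small $t>0$.

Write $\mathbf e_i$ for the coordinate vectors. If $q'$ has a unique smallest coordinate $i$, both directions $\pm(\mathbf e_i-a\mathbf 1)$ are allowed, so $p_i=a$. Otherwise every direction $a\mathbf 1-\mathbf e_i$ is allowed, so all $p_i\le a$. The controller can make the required move whenever $H(p)\ge v_*$. Since $q_{(2)}\ge0$ on $S$, we conclude that

$$
v\ge\min\{H(p):\ \text{some }p_i=a,\ \text{or all }p_i\le a\}. \tag{20}
$$

### 4.1 Spin 1

The signals are $0,\pm\ell$, with $\ell^2=2\eta\gamma$, and

$$
H(p)=2\ell^2\Big(\sum_{i<j}p_ip_j+3\max_{i<j}p_ip_j\Big).
$$

Take $a=5/18$ in Eq. (20). It suffices to consider $p=(5,b,13-b)/18$ with $13/2\le b\le13$. For $b\le8$ the bracket is at least $[65+4b(13-b)]/324$. For $b\ge8$ it is at least $[65+b(28-b)]/324$. Both expressions are at least $225/324$ on their ranges, so $v\ge25\ell^2/18$.

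For nature, take

$$
S=\{q:\;q_{(2)}\le0,\ q_1+q_2+q_3\le0\}.
$$

Now $q-q'$ is proportional to a probability vector $p$, and allowed directions satisfy $p\cdot\delta\le0$.

If $q'_{(2)}<0$ or $q'=0$, every direction $\mathbf e_i-\mathbf e_j$ is allowed, and $p$ is uniform. Otherwise we can name the three indices $i,j,k$ so that $q'_i<0=q'_j$. Then $\pm(\mathbf e_i-\mathbf e_k)$ and $\mathbf e_i-\mathbf e_j$ are allowed, so $p_i=p_k\le p_j$.

In every case $p=(1-t)\mathbf 1/3+t\mathbf e_j$ for some $t\in[0,1]$. For such a vector,

$$
H(p)=2\ell^2(1-t)\big(\tfrac23+t\big)\le\tfrac{25}{18}\ell^2 .
$$

Replying with the $p$-weighted mean signal therefore lets nature approach $S$ with $v_*=25\ell^2/18$. This proves (a).

### 4.2 A register with one monitored qubit

The signals are $\pm\ell$, with $\ell^2=\eta\gamma/2$. If the labels assigned to $+\ell$ have total weight $P$, the minimum in Eq. (12) is $8\ell^2P(1-P)$.

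Take $a=1/3$ in Eq. (20). If all $p_i\le1/3$, assign the signs alternately in order of weight. If some $p_i=1/3$, group that label with the $d/2-1$ lightest other labels. In both cases $1/3\le P\le2/3$, so $v\ge16\ell^2/9$.

For the converse we use Berlekamp's three-message argument [10]. Nature fixes three labels and plays $y=\pm\ell/3$. A label scores $8\ell^2/9$ if its sign agrees with that of $y$. Otherwise it scores $32\ell^2/9$, which we call a miss.

Put $n_0=\lceil n/3\rceil$. Nature sides with the majority of the three until one label has $n_0+1$ misses. It then discards that label and sides with whichever of the other two has more misses. At most one retained label misses in each round. For a second label to exceed $n_0$ misses, at least $3n_0+2>n$ rounds would be needed.

Thus two labels have at most $n_0$ misses, and $z_{(2)}\le16\ell^2/9+O(1/n)$. This proves (b). ∎

## 5. State preparation with a quantum memory

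Theorem 1 covers an ancilla of fixed size, but its constants depend on that size. Coherence might still help in a memory that grows with $T$. We now exclude this possibility.

The controller may have a noiseless memory of any finite dimension, and may apply arbitrary joint unitaries. System and memory start maximally mixed. The error $\varepsilon$ is the mean infidelity of the system with a pure target. In this section we allow $\eta_a=1$, and we allow additional dephasing terms $\mathcal D[K]\rho\,dt$ with $K$ a Hermitian system operator. These include the isotropic dephasing of Ref. [3].

Let $\{K_b\}$ consist of these operators together with the lost channels $\sqrt{2\gamma_a(1-\eta_a)}\,X_a$. Let $\mathcal A$ be the unital algebra that they generate.

**Theorem 2.** *Suppose that $\mathcal A$ contains every $X_a$. This holds, in particular, if all $\eta_a<1$, or if depolarizing noise is present. Define*

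$$
v_{\rm mem}=\max_\varrho\sum_a4\eta_a\gamma_a\,\mathrm{Var}_\varrho(X_a), \tag{21}
$$

*where $\varrho$ ranges over density matrices in the centre of $\mathcal A$ with $\varrho\le\mathbb 1/(d-1)$. Then every protocol satisfies*

$$
\varepsilon\ge\exp\big(-v_{\rm mem}T-C\sqrt T\big)\qquad(T\ge1),
$$

*where $C$ depends on the system and its noise but not on the memory. For any fixed delay, every exponent below $v_{\rm mem}$ is achieved by open-loop control followed by one conditional unitary.*

### 5.1 A bound independent of the memory

Let $N$ be the total dimension. Write $\mathrm{tr}=\mathrm{Tr}/N$ and $\|A\|_2^2=\mathrm{tr}A^\dagger A$, and normalize $\bar\rho(0)=\mathbb 1$.

Use the change of measure of Sec. 3 with a constant $y$. For a real constant $\beta$, put $\sigma=e^{\beta t}\bar\rho/Z$ and $Y_a=B_a-y_a$. Then

$$
d\sigma=\beta\sigma\,dt+\sum_b\mathcal D[K_b]\sigma\,dt+\sum_a\big(\mathcal D[Y_a]\sigma\,dt+\{Y_a,\sigma\}\,d\widetilde W_a\big).
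$$

All system operators here are tensored with the identity and conjugated by $U(t)$.

For $0<s\le1$, let

$$
F=s^{-1}\,\mathrm{tr}\ln(\mathbb 1+\sigma^{-s}),\qquad P=(\mathbb 1+\sigma^s)^{-1},
$$

and write $p_i=(1+w_i^s)^{-1}$. By Itô's formula for a trace function, the drift of $F$ is

$$
-\beta\,\mathrm{tr}P+\frac2N\sum_{a,i,j}|(Y_a)_{ij}|^2\frac{p_iw_j-p_jw_i}{w_j-w_i}+\frac1N\sum_{b,i,j}|(K_b)_{ij}|^2\Big(p_j-p_i\frac{w_j}{w_i}\Big). \tag{22}
$$

The quotient is defined by continuity at equal eigenvalues. The noise coefficients $-2\,\mathrm{tr}(PY_a)$ are bounded.

Suppose that $w_j/w_i=e^g>1$. Then $0\le p_i-p_j\le sp_ig$, and the quotient in Eq. (22) is

$$
p_i+\frac{p_i-p_j}{e^g-1}\le\frac{p_i+p_j}2+\frac{|p_i-p_j|}2+s .
$$

In the last sum, the factors for $(i,j)$ and $(j,i)$ add up to

$$
-p_i(e^g-1)+p_j(1-e^{-g})\le-p_ig^2\le-(p_i-p_j)^2/s^2 .
$$

Put $\chi^2=\sum_b\|[P,K_b]\|_2^2$. By the Cauchy–Schwarz inequality, the drift is at most

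$$
\mathrm{tr}\Big[P\Big(2\sum_aY_a^2-\beta\Big)\Big]+C\sum_a\|[P,Y_a]\|_2+Cs-\frac{\chi^2}{2s^2}. \tag{23}
$$

Finitely many words in the $K_b$ span $\mathcal A$. The Leibniz rule therefore gives $\|[P,A]\|_2\le C\chi\|A\|$ for all $A\in\mathcal A$, independently of the memory.

Let $H_y$ be the average of $2\sum_aY_a^2$ under conjugation by the unitary group of $\mathcal A$. It lies in the centre of $\mathcal A$. Applying the commutator bound to those unitaries shows that replacing $2\sum_aY_a^2$ by $H_y$ changes the first term of Eq. (23) by at most $C\chi$.

Now $0\le P\le\mathbb 1$, and $C\chi-\chi^2/(2s^2)=O(s^2)$ from above. The drift is thus at most $\mathrm{tr}(H_y-\beta)_++Cs$. Taking $s=T^{-1/2}$ gives

$$
\mathbb E_QF(T)\le T\,\mathrm{tr}(H_y-\beta)_++C\sqrt T .
$$

Put $f=1-1/d$. Whatever the final unitary, the error includes at least the weight of the smallest $fN$ eigenvalues. The average of $-\ln w_i$ over those eigenvalues is at most $F/f$. Jensen's inequality gives

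$$
-\ln\varepsilon\le T\Big[\beta+\frac1f\,\mathrm{tr}(H_y-\beta)_+\Big]+C\sqrt T .
$$

By linear programming duality, the minimum of the bracket over $\beta$ is $\max_\varrho\mathrm{Tr}[\varrho H_y]$, with $\varrho$ as in the theorem and $H_y$ regarded as a system operator. For central $\varrho$,

$$
\mathrm{Tr}[\varrho H_y]=2\sum_a\mathrm{Tr}\big[\varrho\,(\sqrt{2\gamma_a\eta_a}\,X_a-y_a)^2\big].
$$

This is linear in $\varrho$ and convex in $y$. By the minimax theorem, minimizing over $y$ gives $v_{\rm mem}$.

### 5.2 Attaining the bound with one conditional unitary

By continuity, it suffices to treat $\varrho=\sum_j\varrho_jE_j$ with rational $\varrho_j<1/(d-1)$. Here the $E_j$ are the minimal central projections of $\mathcal A$. Choose $N_0$ so that all $D_j=N_0\varrho_j$ are integers, and put $D=\max_jD_j$.

Let $\mathcal K\subset\mathbb C^d\otimes\mathbb C^D$ be the range of $\sum_jE_j\otimes\Pi_j$, where $\Pi_j$ is a projection of rank $D_j$. The measurement and the noise preserve $\mathcal K$ and its orthogonal complement. Its dimension is $N_0>(d-1)D$, and its maximally mixed state has system marginal $\varrho$.

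Take the memory to be $\mathbb C^D\otimes\mathcal K^{\otimes n}$. On the subspace $\mathcal K\otimes\mathcal K^{\otimes n}$, swap each stored copy in turn with the first factor, wait a time $h$, and swap back. On the orthogonal complement apply the identity. The stored copies acquire unnormalized states $\bar\rho_1,\dots,\bar\rho_n$, which are independent and identically distributed under $P_0$. Then wait a further time $\tau$.

Put $\delta=1-(d-1)D/N_0>0$. Let $\mathcal L$ be spanned by the lowest fraction $1-\delta$ of the eigenvectors of $\bigotimes_j\bar\rho_j$. The subspace $\mathcal K\otimes\mathcal L$ has exactly the fraction $1-1/d$ of the total dimension. The final unitary maps its orthogonal complement to the subspace in which the system is in the target state.

By Markov's inequality, for any $s>0$ the eigenvalues on $\mathcal L$ are at most $\delta^{-1/s}\prod_j(\mathrm{tr}\bar\rho_j^s)^{1/s}$, where $\mathrm{tr}$ is now normalized on $\mathcal K$. The last wait contributes an independent factor of mean one. Hence

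$$
\varepsilon\le\delta^{-1/s}\Big(\mathbb E_0\big[(\mathrm{tr}\bar\rho_1^s)^{1/s}\big]\Big)^n .
$$

As $s\downarrow0$, the expectation tends to $\mathbb E_0(\det\bar\rho_1)^{1/N_0}$ by dominated convergence. This geometric mean is familiar from cooling with independent copies of a state [18, 19].

Use Eq. (10) for the full determinant on $\mathcal K$, with the additional dephasing included in $G$. Since $G=0$ at the identity,

$$
\mathbb E_0(\det\bar\rho_1)^{1/N_0}=1-h\sum_a4\eta_a\gamma_a\,\mathrm{Var}_\varrho(X_a)+o(h).
$$

Choose $h$ small, then $s$ small, and let $n\to\infty$. This completes the proof of Theorem 2. ∎

When there is no additional dephasing, every operation in this protocol can be taken to be a permutation of basis states.

## 6. Comparison of imperfections

The table lists exponents of the mean infidelity for $0<\eta<1$, without additional dephasing. None of them depends on the loop delay.

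| System | Final rotation only | Optimal feedback | Unlimited memory |
|---|---|---|---|
| Qubit | $\eta\gamma$ | $\eta\gamma$ [7, 8] | $\eta\gamma$ |
| Spin 1 | $\eta\gamma$ | $\frac{25}{9}\eta\gamma$ | $4\eta\gamma$ |
| Register with one monitored qubit | $0$ | $\frac89\eta\gamma$ | $\eta\gamma$ |

For the qubit, the ideal exponent is $2\gamma$. No memory restores the factor of two when $\eta<1$. By Theorem 2, the same is true at $\eta=1$ if there is any isotropic dephasing.

For spin 1 without memory, the ideal exponent is $4\gamma$. The upper bound is the determinant bound of Ref. [7]. To attain it, apply Jacobs' protocol to two levels in the span of the $J_z=\pm1$ states, keeping the third at $J_z=0$. At time $T/2$, exchange the depleted level with the third. The optimal speed-up therefore drops from $4$ to $25/9$ under arbitrarily small loss.

This discontinuity is compatible with gains at finite times. In our time units, Theorem 1(a) limits the coherent correction to the exponent to $C\sqrt{L/T}$. It is small once $T\gg L$, and $L$ grows only logarithmically as the loss tends to zero.

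## 7. Discussion

Once the protocol is optimized, inefficiency and delay have very different effects. Any inefficiency reduces the QND preparation exponent to that of a classical problem. Any fixed delay then costs nothing further in the exponent. Feedback can still give a substantial speed-up for $d>2$, and by Eq. (4) a bounded number of conditional permutations obtains any fixed fraction of the optimum below one.

We have assumed diffusive monitoring of commuting observables and instantaneous controls. The lower bounds on the error also apply to controls of finite strength, but we have not shown that they are attained there. Our argument does not cover impurity moments with $\theta>1$, for which the payoff (3) is no longer monotone in the scores. It also leaves open the case of damping, where the unobserved channel can itself remove entropy.

## References

1. K. Jacobs, *Phys. Rev. A* **67**, 030301(R) (2003).
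2. H. M. Wiseman and L. Bouten, *Quantum Inf. Process.* **7**, 71 (2008).
3. J. Combes and H. M. Wiseman, Quantum feedback for rapid state preparation in the presence of control imperfections, *J. Phys. B* **44**, 154008 (2011).
4. H. M. Wiseman and G. J. Milburn, *Quantum Measurement and Control* (Cambridge University Press, 2010).
5. H. Li, A. Shabani, M. Sarovar and K. B. Whaley, *Phys. Rev. A* **87**, 032334 (2013).
6. Y. Jiang, X. Wang, L. Martin and K. B. Whaley, *Phys. Rev. A* **102**, 022612 (2020).
7. J. Liu, Z. Wang, F. Li and D. Ma, Efficiency-induced freezing in quantum-state purification, arXiv:2607.07434 (2026).
8. J. Liu, Z. Wang, F. Li and D. Ma, Record loss sets a rare-trajectory limit on quantum purification, arXiv:2607.09118 (2026).
9. J. Combes, H. M. Wiseman and K. Jacobs, *Phys. Rev. Lett.* **100**, 160503 (2008).
10. E. R. Berlekamp, *Block Coding with Noiseless Feedback*, PhD thesis, MIT (1964).
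11. J. Komiyama, T. Tsuchiya and J. Honda, Minimax optimal algorithms for fixed-budget best arm identification, NeurIPS (2022).
12. S. Vijayan, On the game-theoretic nature of optimality in active hypothesis testing, ICML Hypothesis Testing Workshop (2026).
13. J. Borcea, P. Brändén and T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* **22**, 521 (2009).
14. V. Strassen, *Ann. Math. Statist.* **36**, 423 (1965).
15. N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems* (Springer, 1988).
16. K. Sh. Zigangirov, Upper bounds for the error probability for channels with feedback, *Probl. Inf. Transm.* **6** (1970).
17. D. Blackwell, *Pacific J. Math.* **6**, 1 (1956).
18. D. Janzing, P. Wocjan, R. Zeier, R. Geiss and Th. Beth, *Int. J. Theor. Phys.* **39**, 2717 (2000).
19. H. Wilming and R. Gallego, *Phys. Rev. X* **7**, 041033 (2017).
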